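\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Def}{Definition}
\newtheorem{Remark}{Remark}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\bT}{{\bar{\Theta}}}

\title{A Short Proof of the Wiretapped Oblivious Transfer Capacity for Nonnegatively Correlated Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Pei, Kang and Liu on 1-of-2 string oblivious transfer (OT) over the binary erasure symmetric broadcast channel. The users are honest-but-curious, and neither colludes with the passive eavesdropper. The theorem bounds the OT capacity from above for all erasure probabilities, and shows that the bound is attained when the erasures of the receiver and the eavesdropper are nonnegatively correlated. Our protocol protects the choice bit and both strings with a single linear one-time pad. The receiver's privacy against the sender then follows from a symmetry, and the other secrecy requirements follow from one rank estimate. Beyond the basic rules for entropy, we use only the inequalities of Fano, Pinsker and Hoeffding.
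\end{abstract}

\section{Introduction}

Oblivious transfer (OT) is a basic building block of secure computation. In its 1-of-2 string form, Alice holds two strings $K_0,K_1$ and Bob holds a bit $\Theta$. Bob should learn $K_\Theta$ but nothing about $K_\bT$, where $\bT=1-\Theta$, and Alice should learn nothing about $\Theta$. A noisy channel makes this possible \cite{CK}, and the largest string length per channel use is called the OT capacity \cite{NW}.

Ahlswede and Csisz\'ar \cite{AC} found the OT capacity of the binary erasure channel for honest-but-curious users. In their protocol, Alice transmits random bits. Bob announces a set $\cG$ of received positions and a set $\cB$ of erased positions, in an order determined by $\Theta$. Alice encrypts her first string with the bits in the first set, and her second string with those in the second.

Mishra et al.\ \cite{M14,M17} added an eavesdropper Eve, who must learn nothing about $(K_0,K_1,\Theta)$. Under $1$-privacy, where Eve colludes with neither user, they found the capacity when the erasures at Bob and Eve are independent, and bounded it when Eve's channel is degraded. Dependent erasures are harder because they allow Eve to tell $\cG$ from $\cB$.

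Pei, Kang and Liu \cite{PKL} considered the binary erasure symmetric broadcast channel (BESBC), in which the two erasures have an arbitrary joint law. Their main result \cite[Theorems 1 and 2]{PKL} is an upper bound for every BESBC and a matching lower bound for nonnegatively correlated erasures. Their protocol introduced two ideas, both of which we keep: a secret bit decides the order of Alice's strings, and $\cG$ may overlap $\cB$. It generates the secret bit by a separate key agreement, and has three cases for the construction of $\cB$. The analysis splits Eve's information into three terms and bounds each one through R\'enyi entropy and the privacy amplification theorem of \cite{BBCM}. We know of no other proof of this result.

In this paper, we prove both theorems in full. The simplification comes from two changes to the protocol. First, $\cG$ is the set of \emph{all} received positions, and $\cB$ is a random perturbation of $\cG$ such that $(\cG,\cB)$ and $(\cB,\cG)$ have the same law. One rule replaces the three cases, and the protocol never aborts. Second, the secret bit is a random parity of the bits in $\cG\cap\cB$. Bob knows these bits, and the intersection does not tell Alice which set is which. The secret bit thus becomes one more row of the matrix that produces the two keys, and all of Eve's information is controlled by the rank of that matrix.

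Several ingredients have other precedents. The rank criterion for secrecy under erasures goes back to Ozarow and Wyner \cite{OW}, and random linear maps were used for OT in \cite{BCW}. For OT without an eavesdropper, Shekofteh and Chou \cite{SC} form disjoint index sets by labeling positions independently, with probabilities balanced in the same way as ours, and Koyama and Watanabe \cite{KW} derive Bob's privacy from the exchangeability of real and simulated noise. Our converse follows the route of \cite{AC,M14}. Its one shortcut is to apply Pinsker's inequality to a single error event, in place of a continuity lemma for conditional entropy. We do not treat the separate lower bound for erasure-like channels in \cite[Theorem 3]{PKL}.

\section{System Model}

We use the model of \cite{PKL}. The strings $K_0,K_1\in\{0,1\}^k$ and the bit $\Theta$ are uniform. Alice and Bob have private randomness $M$ and $N$, respectively, and $K_0,K_1,\Theta,M,N$ are independent.

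When Alice sends a bit $X_i$ over the BESBC, Bob receives $Y_i$ and Eve receives $Z_i$, each of which is either $X_i$ or an erasure. The pair of erasure events is independent of $X_i$, of the users' data and randomness, and of the past. Bob sees an erasure with probability $\epsilon_1$. Eve sees an erasure with probability $\epsilon_2$ if Bob does, and with probability $\epsilon_3$ if he does not. By nonnegative correlation we mean $\epsilon_2\ge\epsilon_3$. We write
\begin{align}
a=(1-\epsilon_1)\epsilon_3,\qquad b=\epsilon_1\epsilon_2
\end{align}
for the probabilities of an erasure at Eve only and at both receivers.

\begin{Def}
A $(k,n)$ protocol consists of $n$ uses of the channel, with finitely many messages exchanged over a free noiseless public channel before, between and after them. Every channel input and every message is a function of what its sender knows at that time. With $F$ denoting the public transcript, the final views are
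\begin{align}
V_A=(K_0,K_1,M,X^n,F),\quad V_B=(\Theta,N,Y^n,F),\quad V_E=(Z^n,F).
\end{align}
Bob's output $\hat K_\Theta$ is a function of $V_B$.
\end{Def}

\begin{Def}
A rate $R>0$ is achievable with $1$-privacy for honest-but-curious users if, given any $\tau,\delta>0$, for all sufficiently large $n$ some $(k,n)$ protocol has $k/n\ge R-\delta$ and
\begin{align}
\Pr[\hat K_\Theta\ne K_\Theta]&\le\tau,\label{correct}\\
I(K_\bT;V_B)&\le\tau,\label{bob}\\
I(\Theta;V_A)&\le\tau,\label{alice}\\
I(K_0,K_1,\Theta;V_E)&\le\tau.\label{eve}
\end{align}
The wiretapped OT capacity $C$ is the supremum of these rates, or $0$ if there are none.
\end{Def}

Information is measured in bits. We use three standard inequalities in the following forms.
\begin{enumerate}
\item \emph{Fano}: if an $m$-bit string $K$ can be guessed from $V$ with error probability at most $p$, then $H(K|V)\le1+mp$.
\item \emph{Pinsker}: the probabilities of an event under the joint law of $(V,V')$ and under the product of its marginals differ by at most $\sqrt{I(V;V')}$.
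\item \emph{Hoeffding}: for $\gamma>0$, a binomial $(n,p)$ variable is smaller than $n(p-\gamma)$ with probability at most $e^{-2\gamma^2n}$.
\end{enumerate}

\section{The Wiretapped OT Capacity for the BESBC}

\subsection{Main Results}

The two theorems below are Theorems 1 and 2 of \cite{PKL}. We state the converse first.

\begin{Theo}\label{upper}
For every BESBC, the wiretapped OT capacity with $1$-privacy and honest-but-curious users obeys
\begin{align}
C\le C^*\triangleq\min\left\{a,\ \epsilon_1,\ \frac{a+b}{2}\right\}.
\end{align}
\end{Theo}

The proof is in Section~\ref{sec:upper}. The first term is a secret key bound. The other two hold because $(X^n,F)$ nearly determines both strings, so whatever is hidden from a receiver must be hidden by that receiver's erasures.

\begin{Theo}\label{lower}
In the same setting, if $\epsilon_2\ge\epsilon_3$, then $C\ge C^*$, and hence $C=C^*$.
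\end{Theo}

The proof is in Section~\ref{sec:lower}. The idea is to let the transcript depend on the users' data only through $(\Theta,K_\Theta,K_\bT)\oplus LX^n$, where $L$ is a random binary matrix. Eve learns nothing when the rows of $L$, restricted to her erased positions, are linearly independent.

\subsection{Proof of Theorem \ref{upper}}\label{sec:upper}

We start with a standard bound from secret key agreement \cite{Mau,AC93}, and include its proof.

\begin{Lem}\label{key}
For any protocol over any discrete memoryless channel $p(y,z|x)$,
\begin{align}
I(V_A;V_B|V_E)\le\sum_{i=1}^n I(X_i;Y_i|Z_i).
\end{align}
\end{Lem}

\begin{IEEEproof}
In this proof, $V_A,V_B,V_E$ denote the current views as the protocol runs. Initially $I(V_A;V_B|V_E)=0$. A public message $f$ from Alice is a function of $V_A$, so it changes this quantity to
\begin{align*}
I(V_A;V_B|V_E,f)\le I(V_A,f;V_B|V_E)=I(V_A;V_B|V_E).
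\end{align*}
A message from Bob is symmetric. At the $i$th channel use, $X_i$ is a function of $V_A$, and $(Y_i,Z_i)$ depends on the views only through $X_i$. The quantity therefore becomes
\begin{align*}
I(V_A;V_B,Y_i|V_E,Z_i)
&=I(V_A;V_B|V_E,Z_i)+I(V_A;Y_i|V_B,V_E,Z_i)\\
&\le I(V_A,Z_i;V_B|V_E)+H(Y_i|Z_i)-H(Y_i|X_i,Z_i)\\
&=I(V_A;V_B|V_E)+I(X_i;Y_i|Z_i).
\end{align*}
Summing the increments proves the lemma.
\end{IEEEproof}

Fix a protocol satisfying \eqref{correct}--\eqref{eve} with $\tau<1/64$. Put $K=(K_0,K_1)$ and $\eta=1+8k\sqrt\tau$. The next lemma is a quantitative form of \cite[Lemma 7]{M14}.

\begin{Lem}\label{both}
$H(K|X^n,F)\le\eta$.
\end{Lem}

\begin{IEEEproof}
Eve's output does not affect the law of $(V_A,V_B)$. We may therefore apply Lemma~\ref{key} with $Z_i=X_i$, which gives $I(V_A;V_B|X^n,F)=0$. Let $\phi_j$ be a most likely value of $K_j$ given $(X^n,F)$. By this conditional independence, $\phi_j$ is also most likely given $(X^n,V_B)$. Since $\Theta$ and $\hat K_\Theta$ are functions of $V_B$,
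\begin{align*}
\Pr[\phi_\Theta\ne K_\Theta]\le\Pr[\hat K_\Theta\ne K_\Theta]\le\tau.
\end{align*}
The event $\{\phi_\Theta\ne K_\Theta\}$ is determined by $(\Theta,V_A)$. By \eqref{alice} and Pinsker's inequality, its probability under the product of the marginals satisfies
\begin{align*}
\tfrac12\Pr[\phi_0\ne K_0]+\tfrac12\Pr[\phi_1\ne K_1]\le\tau+\sqrt\tau\le2\sqrt\tau.
\end{align*}
Thus $(\phi_0,\phi_1)\ne K$ with probability at most $4\sqrt\tau$, and Fano's inequality gives the claim.
\end{IEEEproof}

The erasures at time $i$ are independent of $X_i$. Hence $H(X_i|Y_i)$, $H(X_i|Z_i)$ and $H(X_i|Y_i,Z_i)$ equal $H(X_i)$ multiplied by $\epsilon_1$, $a+b$ and $b$, respectively. In particular, $I(X_i;Y_i|Z_i)\le a$. From \eqref{bob}, \eqref{eve} and Lemma~\ref{both},
\begin{align}
k-\tau&\le H(K|V_B)\le H(X^n|Y^n)+H(K|X^n,F)\le n\epsilon_1+\eta,\label{c1}\\
2k-\tau&\le H(K|V_E)\le H(X^n|Z^n)+H(K|X^n,F)\le n(a+b)+\eta.\label{c2}
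\end{align}
By \eqref{correct} and Fano's inequality, $H(K|V_B)\le k+H(K_\Theta|V_B)\le k+\eta$. Lemma~\ref{key} now gives
\begin{align}
k-\tau-\eta\le H(K|V_E)-H(K|V_B,V_E)\le I(V_A;V_B|V_E)\le na.\label{c3}
\end{align}
Together, \eqref{c1}--\eqref{c3} imply $k(1-8\sqrt\tau)\le nC^*+2$. Dividing by $n$, and letting $n\to\infty$ and then $\tau,\delta\to0$, proves Theorem~\ref{upper}.

\subsection{Proof of Theorem \ref{lower}}\label{sec:lower}

We may assume $C^*>0$, so that $0<\epsilon_1<1$. Put $t_0=\min\{\epsilon_1,1-\epsilon_1\}$ and fix $0<t<t_0$. All vectors and matrices are over $\mathbb F_2$. A \emph{random matrix on} a set $\cJ\subseteq\{1,\dots,n\}$ has $n$ columns, with independent uniform entries in the columns indexed by $\cJ$ and zeros elsewhere. The protocol has four steps.

\begin{enumerate}
\item Alice transmits a uniform column vector $X=X^n$, which is her only private randomness. Let $\cG$ be the set of positions that Bob receives unerased.

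\item Bob forms $\cB$ from $\cG$ by deleting each position in $\cG$ with probability $t/(1-\epsilon_1)$ and adding each position outside $\cG$ with probability $t/\epsilon_1$, all independently. He then independently draws three random matrices: $G$ on $\cG$ and $B$ on $\cB$, each with $k$ rows, and $U$ on $\cG\cap\cB$, with one row.

\item Bob computes the bit $S=UX$ and publishes $(U,Q_0,Q_1)$, where
\begin{align}
Q_{\Theta\oplus S}=G,\qquad Q_{\bT\oplus S}=B.
\end{align}

\item Alice computes $S=UX$ and publishes
\begin{align}
D_j=K_{j\oplus S}\oplus Q_jX,\qquad j=0,1.
\end{align}
Bob outputs $\hat K_\Theta=D_{\Theta\oplus S}\oplus GX$.
\end{enumerate}

\begin{Lem}\label{ach}
Let $\epsilon_2,\epsilon_3\in[0,1]$ be arbitrary, let $0<t<t_0$, and let $k=\lfloor nR\rfloor$, where
\begin{align}
0<R<r(t)\triangleq\min\left\{t,\ a,\ a+t(\epsilon_2-\epsilon_3),\ \frac{a+t\epsilon_2}{2}\right\}.\label{rate}
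\end{align}
For the above protocol, the left sides of \eqref{correct} and \eqref{alice} are zero, and those of \eqref{bob} and \eqref{eve} tend to zero exponentially in $n$.
\end{Lem}

The proof is in Appendix~\ref{app:ach}. Since $r$ is continuous, the lemma gives
\begin{align}
C\ge r(t)\qquad\text{for all }0\le t\le t_0.\label{general}
\end{align}
Now let $\epsilon_2\ge\epsilon_3$, so that the third term in \eqref{rate} is at least $a$. If $\epsilon_1\le\frac12$, then $t_0=\epsilon_1$ and $r(t_0)=C^*$. Otherwise $t_0=1-\epsilon_1$ and $t_0\ge t_0\epsilon_2\ge a$, so $r(t_0)=a\ge C^*$. This proves Theorem~\ref{lower}.

\section{Extensions Beyond $\epsilon_2\ge\epsilon_3$}

The bound \eqref{general} does not require $\epsilon_2\ge\epsilon_3$, and it also meets the upper bound for some negatively correlated erasures.

\begin{Cor}\label{cor}
With $1$-privacy and honest-but-curious users, $C=C^*$ for every BESBC with $\epsilon_1\le\frac13$ and for every BESBC with $\epsilon_2=0$.
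\end{Cor}

The proof is in Appendix~\ref{app:cor}.

\begin{Remark}
\normalfont The function $r(t)$ is the objective in \cite[Appendix B]{PKL} at $\gamma_1=1-\epsilon_1$ and $\gamma_2=\gamma_1-t$. It is evaluated there only at $t=t_0$, which gives the rate in \cite[Corollary 1]{PKL}. Thus \eqref{general} reproves that corollary, and the first case above is already implicit in it. The second case can require a smaller $t$. For example, if $(\epsilon_1,\epsilon_2,\epsilon_3)=(\frac12,0,1)$, then $r(t_0)=0$, while $C=r(\frac14)=\frac14$.
\end{Remark}

\section{Conclusions}

We gave a short proof of the theorem of Pei, Kang and Liu, which determines the $1$-private OT capacity of the BESBC for honest-but-curious users when $\epsilon_2\ge\epsilon_3$. Achievability rests on an exchangeable pair of sets and one rank estimate. We have not determined the capacity for all channels with $\epsilon_2<\epsilon_3$.

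\appendices

\section{Proof of Lemma \ref{ach}}\label{app:ach}

Let $\cE$ be the set of positions erased at Eve, and let $\Omega=(\cG,\cE,N)$. Then $\Omega$ determines $\cB,U,G$ and $B$. Define
\begin{align}
T=\begin{pmatrix}\Theta\\K_\Theta\\K_\bT\end{pmatrix},\qquad
L=\begin{pmatrix}U\\G\\B\end{pmatrix},\qquad
W=\begin{pmatrix}W_1\\W_2\\W_3\end{pmatrix}=T\oplus LX.
\end{align}
The vector $T$ is a one-to-one function of $(K_0,K_1,\Theta)$ and is uniform on $\mathbb F_2^{2k+1}$. The variables $T$, $X$ and $\Omega$ are mutually independent. Since $W_1=\Theta\oplus S$, Steps 3 and 4 say that
\begin{align}
(Q_{W_1},D_{W_1})=(G,W_2),\qquad (Q_{1\oplus W_1},D_{1\oplus W_1})=(B,W_3).\label{transcript}
\end{align}
Hence \emph{the transcript $F$ is a function of $(\Omega,W)$}.

A set used as a subscript selects the coordinates of a vector or the columns of a matrix. Let $p_B$ be the probability that the rows of $B_{\cG^c}$ are linearly dependent, and let $p_E$ be the same probability for $L_\cE$. Recall that a matrix with linearly independent rows maps a uniform vector to a uniform vector.

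\emph{Correctness}: The matrices $U$ and $G$ vanish outside $\cG$, so Bob can compute $UX$ and $GX$. By \eqref{transcript}, his output is $W_2\oplus GX=K_\Theta$.

\emph{Security at Bob}: Both $W_1$ and $W_2$ are functions of $(\Omega,\Theta,K_\Theta,X_\cG)$. Therefore $V_B$ is a function of these variables and $W_3$. Condition on a value of $\Omega$ for which $B_{\cG^c}$ has linearly independent rows. In
\begin{align*}
W_3=K_\bT\oplus B_\cG X_\cG\oplus B_{\cG^c}X_{\cG^c},
\end{align*}
the last term is uniform and independent of $(T,X_\cG)$, and hence so is $W_3$. Thus $(\Theta,K_\Theta,X_\cG,W_3)$ is independent of $K_\bT$. For any other value of $\Omega$, their mutual information is at most $k$. Consequently,
\begin{align}
I(K_\bT;V_B)\le I(K_\bT;\Theta,K_\Theta,X_\cG,W_3\,|\,\Omega)\le k\,p_B.\label{leakB}
\end{align}

\emph{Privacy at Alice}: The positions are treated independently. Each lies in $\cG\setminus\cB$ with probability $t$, and in $\cB\setminus\cG$ with probability $t$. So $(\cG,\cB)$ has the same law as $(\cB,\cG)$, and $(U,G,B)$ has the same law as $(U,B,G)$.

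Condition on $(T,X,U)$. This fixes $\Theta\oplus S$, and so fixes whether $(Q_0,Q_1)$ is $(G,B)$ or $(B,G)$. These two pairs have the same conditional law. Hence $(T,X,U,Q_0,Q_1)$ has the same law as $(T,X,U,G,B)$. Since $V_A$ is a function of $(K_0,K_1,X,U,Q_0,Q_1)$,
\begin{align}
I(\Theta;V_A)\le I(\Theta;K_0,K_1,X,U,G,B)=0.
\end{align}

\emph{Security and Privacy at Eve}: The view $V_E$ is a function of $(\Omega,X_{\cE^c},W)$. Condition on a value of $\Omega$ for which $L_\cE$ has linearly independent rows. In
\begin{align*}
W=T\oplus L_{\cE^c}X_{\cE^c}\oplus L_\cE X_\cE,
\end{align*}
the last term is uniform and independent of $(T,X_{\cE^c})$. Thus $(X_{\cE^c},W)$ is independent of $T$. As for Bob,
\begin{align}
I(K_0,K_1,\Theta;V_E)\le I(T;X_{\cE^c},W\,|\,\Omega)\le(2k+1)\,p_E.\label{leakE}
\end{align}

\emph{The rank estimate}: Binary rows are linearly dependent exactly when some nonempty subset of them sums to zero. The table sorts these subsets into five classes, one for $B_{\cG^c}$ and four for $L_\cE$. In the last three classes, the row $U$ may or may not be included.
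\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|c|c|c}
Matrix & Subset of rows & $m$ & $\cJ$ & $p=\Pr[i\in\cJ]$\\\hline
$B_{\cG^c}$ & any nonempty subset & $1$ & $\cB\setminus\cG$ & $t$\\
$L_\cE$ & $U$ alone & $0$ & $\cG\cap\cB\cap\cE$ & $(1-\epsilon_1-t)\epsilon_3$\\
$L_\cE$ & meets $G$ but not $B$ & $1$ & $\cG\cap\cE$ & $a$\\
$L_\cE$ & meets $B$ but not $G$ & $1$ & $\cB\cap\cE$ & $a-t\epsilon_3+t\epsilon_2$\\
$L_\cE$ & meets both $G$ and $B$ & $2$ & $(\cG\cup\cB)\cap\cE$ & $a+t\epsilon_2$
\end{tabular}
\end{center}
Each class has at most $2^{mk+1}$ subsets. Given $(\cG,\cB,\cE)$, the columns are independent, and each column in $\cJ$ contributes at least one independent uniform bit to the sum of the chosen rows. That sum is therefore zero with probability at most $2^{-|\cJ|}$.

The size $|\cJ|$ is binomial $(n,p)$. The listed values of $p$ hold because, independently of Bob's coins, Eve misses a position in $\cG$ with probability $\epsilon_3$ and a position outside $\cG$ with probability $\epsilon_2$. In every line, $p>mR$. For the second line, this is because $t<1-\epsilon_1$ and $\epsilon_3\ge a>0$. The other four lines are exactly the four constraints in \eqref{rate}.

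Choose $\gamma>0$ such that $p\ge mR+2\gamma$ in all five lines. For each class, Hoeffding's inequality gives $|\cJ|\ge mk+\gamma n$ except with probability at most $e^{-2\gamma^2n}$. When this holds, the union bound shows that some subset in the class sums to zero with probability at most $2^{1-\gamma n}$. Therefore
\begin{align}
p_B+p_E\le5\left(e^{-2\gamma^2n}+2^{1-\gamma n}\right).
\end{align}
Substituting into \eqref{leakB} and \eqref{leakE} completes the proof.

\section{Proof of Corollary \ref{cor}}\label{app:cor}

We may assume $C^*>0$. By Theorem~\ref{upper} and \eqref{general}, it suffices to find $t\in[0,t_0]$ with $r(t)=C^*$.

If $\epsilon_1\le\frac13$, take $t=\epsilon_1$. Then $\epsilon_1\epsilon_3\le a/2$, so the third term in \eqref{rate} is $a+b-\epsilon_1\epsilon_3\ge(a+b)/2$. The other three terms are those of $C^*$.

If $\epsilon_2=0$, take $t=C^*=\min\{\epsilon_1,a/2\}\le t_0$. The last three terms in \eqref{rate} are all at least $a/2$, so $r(t)=t=C^*$.

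\end{document}
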